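# Scan Clustering Across Bandwidths: Finite-Sample False Discovery Control and Minimax Power for Sparse, Window-Shaped Clusters

Claude

*Autonomous unpublished manuscript*

We give a scan for clusters in a point pattern that controls the false fraction of the reported area at every sample size. It requires a resolution condition, which is weaker than the separation condition for convex windows and lets clusters touch. We compute its power when the clusters have small total area, are boundedly distorted copies of the window, are no larger than the resolution, and are locally bounded in number. Their sizes and their bounded contrasts may all differ. When the resolution is at most the mean spacing of the clusters and the error level tends slowly to zero, this power is asymptotically minimax. For identical clusters, we show that augmenting a familywise test can require a sample that is larger by an unbounded factor.

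## 1 Introduction

Maps of disease cases and catalogues of galaxies raise the same question: where are events more frequent than the background rate can explain? A useful answer is a region, together with a guarantee that little of it is background. Clusters usually differ in size and strength, so no single smoothing scale suits them all.

Let $X_1,\dots,X_n$ be an IID sample from a density $f$ on $S=[0,1)^d$, and set $f=0$ outside $S$. For a point process, this amounts to conditioning on the number of events. Let $S_1=\{f>1\}$, let $S_0=\mathbb R^d\setminus S_1$, and let $\lambda$ be Lebesgue measure. The false discovery proportion and the power of a region $B$ are

$$\Gamma(B)=\frac{\lambda(B\cap S_0)}{\lambda(B)},\qquad \pi(B)=\frac{\lambda(B\cap S_1)}{\lambda(S_1)},$$

with $0/0=0$. Given $\alpha,\gamma\in(0,1)$, we seek a powerful region $\Delta$ with

$$\mathbb P(\Gamma(\Delta)>\gamma)\le\alpha. \tag{1}$$

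This is the problem of Perone Pacifico, Genovese, Verdinelli and Wasserman (2004), whom we cite as PGVW. They apply a familywise test to a kernel estimator at several bandwidths, shave each rejection region to remove smoothing bias, and augment the union as in van der Laan, Dudoit and Pollard (2004). Their Theorems 5 and 6 give (1) and compare the power with that of the best single bandwidth.

That result has three limitations. Its calibration uses a Gaussian approximation, which excludes small bandwidths. The clusters must satisfy a separation condition at every bandwidth used. Finally, the power comparison is only within one family of procedures, and it is vacuous when $\lambda(S_1)<\gamma/(1-\gamma)$.

We address all three. Theorem 1 gives (1) for every $n$ under a weaker geometric condition. Theorems 2 and 3 concern sparse, window-shaped clusters with volumes $v_j$, contrasts $\rho_j$ and total volume $a$. Under the assumptions of Section 5, the best worst-case power, up to $\alpha$ and terms that vanish with $a$, is

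$$\Psi=\sum_j\frac{v_j}{a}\,\Phi\!\left(\frac{I_j-\log(1/a)}{\sigma_j}\right),\qquad I_j=nv_j\phi(\rho_j),\qquad \sigma_j^2=nv_j\rho_j\log^2\rho_j . \tag{2}$$

Here $\Phi$ is the standard Normal CDF and $\phi(\rho)=\rho\log\rho-\rho+1$. One procedure attains (2) without knowing any $v_j$, any $\rho_j$, or $a$. Theorem 4 shows that, for identical clusters of volume $v$, augmentation needs information about $\log(1/v)$ instead of $\log(1/a)$.

Siegmund, Zhang and Yakir (2011) study false discovery rates for scans under a Poisson approximation. Picard, Reynaud-Bouret and Roquain (2018), building on Blanchard, Delattre and Roquain (2014), obtain finite-sample control over a continuum of windows of one length. They count an error only when a whole window is null, so smoothing bias is not addressed.

The threshold $\log(1/v)$ is familiar from multiscale testing (Dümbgen and Spokoiny 2001, Walther 2010, Rivera and Walther 2013). Kou (2017) gives optimal identification of polylogarithmically many well-separated blocks in Gaussian noise and leaves the case of polynomially many open. Kou and Walther (2022) test for the presence of many blocks. Wang and Zheng (2025) give minimax localization rates, and Davis and Walther (2026) give sharp bounds for changepoint detection under false discovery rate control.

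The closest precedent for (2) is Abraham, Castillo and Roquain (2024). They derive a limiting risk of this form, allowing unequal signals, for a sparse sequence of independent tests, and our lower bound uses a block prior in the same spirit. In our problem the positions, sizes and orientations of the clusters are unknown, and a significant window can contain null area.

## 2 The Test Statistic

Suppose that $N(B)$ points of a subsample of size $k$ fall in a set $B$. The *score* of $B$ is the one-sided Poisson log likelihood ratio (compare Kulldorff 1997),

$$\ell(B)=\sup_{\theta\ge1}\big\{N(B)\log\theta-(\theta-1)k\lambda(B)\big\}. \tag{3}$$

With $\mu=k\lambda(B)$, it equals $\mu\phi(N(B)/\mu)$ when $N(B)>\mu$, and zero otherwise. It is thus a monotone function of the flat-kernel density estimator. The following Chernoff bound replaces Gaussian approximation.

**Lemma 1** *If $B\subset S_0$, then $\mathbb P(\ell(B)\ge x)\le e^{-x}$ for all real $x$.*

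**Proof:** We may assume $x>0$ and $\mu>0$. Let $\theta>1$ solve $\mu\phi(\theta)=x$. The event is $\{N(B)\ge\mu\theta\}$. Since $f\le1$ on $B$, we have $\mathbb E\theta^{N(B)}\le e^{\mu(\theta-1)}$. Apply Markov's inequality. ■

Fix a convex body $\Omega$ in the unit ball, with $0$ in its interior. It plays the role of the kernel's support. Cubes are half-open and axis-parallel throughout.

Let $Q$ be a cube with center $z_Q$ and side $h$, and let $Q^*$ be the concentric cube of side $5h$. For an integer $t\ge2$, the *windows* of $Q$ are the sets $W=z+H\Omega\subset Q^*$ such that $H$ is invertible and all entries of $(z-z_Q)/h$ and $H/h$ lie in $t^{-2}\mathbb Z$. There are at most $C_\Omega t^{2d(d+1)}$ of them.

Divide $Q^*$ into $(5t)^d$ *pixels* of side $h/t$. The *trimmed scan statistic* is

$$T_t(Q)=\max_W\ \min_E\ \ell(W\setminus E), \tag{4}$$

where $E$ ranges over unions of at most $t^{1/4}$ pixels. Trimming stops a small, intense cluster from making all the large windows around it significant. This is what allows clusters of very different sizes to coexist in Theorem 2.

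## 3 Bias Correction

A significant window need not lie in $S_1$, so some assumption must connect windows to points. Fix $r\in(0,1]$ and an integer $m\ge2$. The *subcubes* of a cube are the $m^d$ equal cubes into which it divides. Call a cube *exposed* if one of its subcubes lies in $S_0$. Our *resolution condition* is:

$$\text{every dyadic cube }Q\subset S\text{ of side at most }r\text{ with }\Gamma(Q)>\gamma/2\text{ is exposed.} \tag{5}$$

We use the following standard fact. If a convex set has diameter at most $D$ and $\epsilon\le D$, then

$$\lambda\{\text{points within distance }\epsilon\text{ of its boundary}\}\le C_d\,\epsilon D^{d-1}. \tag{6}$$

**Lemma 2** *Condition (5) holds in each of the following cases.*

*(i) The separation condition of PGVW holds for one symmetric convex body $C_H$ with diameter $w\ge r$ and inradius $\varrho$, and $m\ge4d^{3/2}w/(\gamma\varrho)$.*

*(ii) Within each cube of side $r$, the set $S_1$ is a union of at most $J$ convex sets, and $m\ge C_d'J/\gamma$ for a constant $C_d'$.*

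**Proof:** Let $Q$ have side $h\le r$ and $\Gamma(Q)>\gamma/2$.

(i) The separation condition says that for each null $s\in S_1\oplus C_H$, the set $s+C_H$ contains a point $y\notin S_1\oplus C_H$. Then $s\in y+C_H\subset S_0$. For the other null points the same holds with $y=s$.

Put $\delta=\gamma h/(4d)$. The points of $Q$ within $\delta$ of its boundary have volume at most $\gamma h^d/2$, so some null $s\in Q$ is farther inside. Shrink $y+C_H$ toward $s$ by the factor $\delta/w$. The result lies in $Q\cap S_0$ and contains a ball of radius $\delta\varrho/w\ge\sqrt d\,h/m$. That ball contains a subcube.

(ii) A subcube that meets both $S_0$ and $S_1$ meets the boundary of one of the convex sets. Intersect these sets with the closure of $Q$ and apply (6). Such subcubes fill at most a fraction $\gamma/2$ of $Q$ if $C_d'$ is large enough. Hence some subcube meets $S_0$ but not $S_1$. ■

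In case (ii) the clusters may touch or leave arbitrarily narrow gaps. Separation forbids such gaps. Some geometric condition is unavoidable, as the next lemma shows; Wang and Zheng (2025) make a related observation for localization.

**Lemma 3** *If $\Delta$ satisfies (1) for every density, then $\mathbb P(\lambda(\Delta)>0)\le\alpha$ for every density.*

**Proof:** Fix $f$. Divide $S$ into $k^d$ equal cubes and each cube into $M$ equal parts. Independently in each cube, choose one part at random and spread the $f$-mass of the cube uniformly over it.

Consider a sample from this random density. On the event that its points lie in distinct cubes, its marginal law agrees with that of a sample from the cube-averaged $f$. It therefore converges to the law under $f$ in total variation as $k\to\infty$.

Given the sample, the chosen parts in the empty cubes are still uniform. Thus $\mathbb E[\lambda(\Delta\cap S_1)\mid X]\le\lambda(\Delta)/M+nk^{-d}$. By (1) and Markov's inequality, for any $\eta>0$,

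$$\mathbb P(\lambda(\Delta)>\eta)\le\alpha+\frac{M^{-1}+nk^{-d}/\eta}{1-\gamma}.$$

Let $k\to\infty$, then $M\to\infty$, then $\eta\to0$. ■

## 4 False Discovery Control Across Bandwidths

Let $h_0$ be the largest power of two not exceeding $r$. For each $t=2,\dots,n$, perform the first three steps below.

1. **Split.** Reserve the last $\lfloor nt^{-2/3}\rfloor$ observations for confirmation. The others form the screening sample.

2. **Screen.** A *block* is a dyadic cube in $S$ of side $2^{-i}h_0$, where $0\le i\le2t$. Flag a block $Q$ if $T_t(Q)\ge t$ in the screening sample. Let $F_t$ be the sum of the volumes of the flagged blocks, and put
$$u_t=\log\frac{2t^5e^tF_t}{\alpha\gamma}. \tag{7}$$

3. **Shave.** Let $g$ be the largest power of two not exceeding $t^{1/(6d)}$. Divide each flagged block into $g^d$ dyadic *cells*. Keep a cell if each of its $m^d$ subcubes has score at least $u_t$ in the confirmation sample. Let $G_t$ be the union of the kept cells, with $G_t=\emptyset$ if $F_t=0$.

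4. **Combine.** Report
$$\Delta=\bigcup\big\{G_t:\ \lambda(G_t)\ge e^{-t}/t\big\}. \tag{8}$$

The only inputs are $\Omega,r,m,\alpha$ and $\gamma$.

**Theorem 1** *Under the resolution condition (5), the region (8) satisfies $\mathbb P(\Gamma(\Delta)>\gamma)\le\alpha$ for every $n$.*

**Proof:** Fix $t$ and condition on the screening sample. This fixes the cells and $u_t$. An exposed cell has a null subcube, so by Lemma 1 it is kept with probability at most $e^{-u_t}$. Let $V_t$ be the sum of the volumes of the kept exposed cells. By (7),

$$\mathbb EV_t\le\frac{\alpha\gamma e^{-t}}{2t^5}.$$

Markov's inequality and $\sum_{t\ge2}t^{-2}<1$ show that, with probability at least $1-\alpha$, we have $V_t\le\gamma e^{-t}/(2t^3)$ for all $t$.

On this event, each $G_t$ included in $\Delta$ has $V_t\le\gamma\lambda(\Delta)/(2t^2)$. The exposed cells of $\Delta$ therefore cover a volume of at most $\gamma\lambda(\Delta)/2$.

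The unexposed cells of $\Delta$ are dyadic, so their union is the disjoint union of the maximal ones. By (5), each has null fraction at most $\gamma/2$. Adding the two contributions gives $\Gamma(\Delta)\le\gamma$. ■

**Remark 1.** Screening on one part of the data and testing on another follows Wasserman and Roeder (2009). PGVW also suggest data splitting, for choosing one bandwidth. Testing clusters and then trimming them appears in Benjamini and Heller (2007). Step 3 is an intersection–union test (Berger 1982) and a local form of the shaving of PGVW. Step 4 is a self-consistency rule in the manner of Benjamini and Hochberg (1995). □

**Remark 2.** Let $B$ be any region with familywise error at most $\alpha'$. Adding true discoveries cannot increase $\Gamma$, so $\Delta\cup B$ satisfies (1) at level $\alpha+\alpha'$. Take $B$ to be the union of shaved regions in PGVW. Their power bound uses only that the reported set contains $B$, so $\Delta\cup B$ satisfies that bound as well as Theorem 2 below. □

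## 5 Power and Optimality

Fix constants $A$, $J$ and $\rho_0$. A *list* $\mathcal L$ consists of pairs $(H_j,\rho_j)$, $j=1,\dots,N$, such that

- $H_j$ is a $d\times d$ matrix with condition number at most $A$;
- $H_j\Omega$ has diameter $D_j\le r$;
- $1<\rho_j\le\rho_0$.

Put $v_j=\lambda(H_j\Omega)$, $a=\sum_jv_j$ and $\tau=\log(1/a)$.

Let $\mathcal F(\mathcal L)$ be the set of densities $f$ for which there are clusters $K_j=z_j+H_j\Omega\subset S$ with the following properties. They have disjoint interiors, and each cube of side $r$ meets at most $J$ of them. Moreover, $f\ge\rho_j$ on $K_j$ and $f\le1$ outside $\bigcup_jK_j$. No upper bound is placed on $f$. By Lemma 2(ii), Theorem 1 applies to this class when $m\ge C_d'J/\gamma$.

From now on, $a_0$, $c$ and $C$ denote positive constants that depend only on $d,\Omega,A,J,\rho_0,m,\gamma$. They do not depend on $n$, $r$, $\alpha$ or the list. The quantity $\Psi$ is defined in (2).

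**Theorem 2** *If $a\le a_0$ and $\alpha\ge1/\tau$, then for every $n$ the region (8) satisfies*

$$\inf_{f\in\mathcal F(\mathcal L)}\mathbb E\,\pi(\Delta)\ \ge\ \Psi-C\tau^{-1/(6d)}.$$

**Theorem 3** *Suppose that $a\le a_0$, $Nr^d\le1$ and $J\ge9^d$. For every $n$ and every procedure $\widetilde\Delta$, which may be randomized and may depend on $\mathcal L$,*

$$\inf_{f\in\mathcal F(\mathcal L)}\mathbb E\big[\pi(\widetilde\Delta)\,1\{\Gamma(\widetilde\Delta)\le\gamma\}\big]\ \le\ \Psi+C\tau^{-1/2}\log\tau .$$

The condition $Nr^d\le1$ says that $r$ is at most the mean spacing of the clusters. Under the assumptions of Theorem 3, any procedure satisfying (1) on $\mathcal F(\mathcal L)$ has worst-case expected power at most $\Psi+\alpha+o(1)$ as $a\to0$. If also $m\ge C_d'J/\gamma$ and $\alpha\to0$ with $\alpha\ge1/\tau$, then the minimax power is $\Psi+o(1)$, and $\Delta$ attains it for every list.

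Call $R'$ an *augmentation* of $R$ if $R\subset R'$ and $\lambda(R')\le\lambda(R)/(1-\gamma)$. The region of PGVW is an augmentation of a familywise test. Let $\mathcal L_k$ consist of $k$ copies of one pair $(H,\rho)$, with volume $v$ and information $I=nv\phi(\rho)$.

**Theorem 4** *Fix $\eta>0$ and $J\ge9^d$. Consider any sequence of problems with*

$$4Nr^d\le1,\qquad Nv\to0,\qquad I\le(1-\eta)\log(1/v).$$

*For any random regions $R$ with augmentations $R'$, there are densities $f\in\bigcup_{N\le k\le4N}\mathcal F(\mathcal L_k)$ such that*

$$\mathbb E\big[\pi(R')\,1\{R\cap S_0=\emptyset\}\big]\to0 .$$

Thus if $R$ has familywise error at most $\alpha$ on these classes, the worst-case expected power of $R'$ is at most $\alpha+o(1)$. In contrast, Theorem 2 gives $\Delta$ power tending to one on all of them once $I\ge(1+\eta)\log(1/(Nv))$. The proofs are in Section 7.

## 6 Two Examples

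Suppose that $a=n^{-1/4}$. Half of this volume lies in clusters with contrast 2 and volume of order $(\log n)/n$. The other half lies in clusters that are $n^{1/8}$ times larger, with a contrast close to 1 chosen to give them the same information $I$. Take $r=N^{-1/d}$, which exceeds all the diameters for large $n$. As $\alpha\to0$ slowly, the minimax power tends to one if $I\ge(\frac14+\eta)\log n$ and to zero if $I\le(\frac14-\eta)\log n$. The same region $\Delta$ finds both populations.

Next, take identical clusters with contrast 2, total volume of order $1/\log n$, and $r=(4N)^{-1/d}$. The region $\Delta$ recovers almost all of $S_1$ when

$$nv\ge(1+\eta)\frac{\log\log n}{\phi(2)}.$$

Every augmentation of a familywise test has worst-case power at most $\alpha+o(1)$ when

$$1\le nv\le(1-\eta)\frac{\log n}{\phi(2)}.$$

The ratio of these two thresholds is unbounded.

## 7 Theoretical Background

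We take $a_0$ small enough throughout, and write $b_j=(I_j-\tau)/\sigma_j$. On $(1,2\rho_0]$, the functions $\phi(\rho)$, $(\rho-1)^2$ and $\rho\log^2\rho$ are within constant factors of one another. Hence $\sigma_j^2\asymp I_j$, and

$$\Phi(b_j)\le e^{-c\tau}\ \text{ if }I_j\le\tau/2,\qquad \Phi(b_j)\ge1-e^{-c\tau}\ \text{ if }I_j\ge2\tau. \tag{9}$$

Also, $v_j\le D_j^d\le Cv_j$, and all singular values of $H_j$ are of order $D_j$.

We use the Berry–Esseen theorem in this form: the standardized CDF of a binomial or Poisson variable with variance $s^2$ is uniformly within $C/s$ of $\Phi$.

### 7.1 Proof of Theorem 2

If every $I_j<\tau/2$, the claim follows from (9). Otherwise $n\ge c\tau/a$, so the procedure uses the level $t=\lceil\tau\rceil$. We work with this $t$, for which $e^{-t}\le a\le e^{1-t}$. A discarded $G_t$ has volume less than $a/t$, so

$$\pi(\Delta)\ge\pi(G_t)-1/t. \tag{10}$$

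We first show that the confirmation threshold is only logarithmic in $t$.

**Lemma 4** *There is a constant $C_1$ such that $\mathbb P(u_t>C_1\log t)\le C/t$.*

**Proof:** Consider the blocks of one side $h$. Call a cluster *large* if $D_j>h/t$. The blocks $Q$ for which $Q^*$ meets a large $K_j$ lie in a cube of side $D_j+6h\le7tD_j$. Summing over $j$, all such blocks have total volume at most $Ct^da$.

For any other block, $Q^*$ meets at most $5^dJ$ clusters, and each of them meets at most $2^d$ pixels. Since $10^dJ\le t^{1/4}$, one deterministic set $E$ allowed in (4) covers $S_1\cap Q^*$. Then $W\setminus E\subset S_0$ for every window $W$. By Lemma 1, the block is flagged with probability at most $Ct^{2d(d+1)}e^{-t}$.

Put $\beta=2d(d+1)+1$. Summing over the $2t+1$ sides gives $\mathbb EF_t\le Ct^\beta e^{-t}$. Hence $e^tF_t\le t^{\beta+1}$ with probability at least $1-C/t$. Now use (7) and $\alpha\ge1/\tau$. ■

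At most $Jh_0^{-d}$ clusters meet $S$. Those with $D_j<2^{-2t}h_0$ therefore have total volume at most $J4^{-t}\le Ja^{4/3}$, and we ignore them. For each remaining cluster we will show that

$$\mathbb E\lambda(G_t\cap K_j)\ge v_j\big(\Phi(b_j)-Ct^{-1/(6d)}\big). \tag{11}$$

Summing (11) and using (10) proves the theorem.

Fix such a cluster and drop the index $j$. By (9) we may assume $I\ge\tau/2$. If $I>2\tau$, decrease $\rho$ until $I=2\tau$. The bound $f\ge\rho$ on $K$ persists, and by (9) it suffices to prove (11) for the new $\rho$. Thus $I\asymp\sigma^2\asymp t$.

Let $h$ be the power of two with $h\le D<2h$. It is one of the block sides. By (6), the cells of side $h/g$ that lie inside $K$ cover all of $K$ except a fraction $C/g\le Ct^{-1/(6d)}$. Let $x$ be a point in such a cell, and let $Q$ be the block of side $h$ containing $x$. Then $K\subset Q^*$.

**Thinning.** Retain each observation $X_i\in K$ with probability $\rho/f(X_i)$, independently. For $B\subset K$ and a subsample of size $k$, the retained count $\widetilde N(B)$ is binomial with parameters $k$ and $\rho\lambda(B)$. By (3),

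$$\ell(B)\ge\Lambda(B):=\widetilde N(B)\log\rho-(\rho-1)k\lambda(B).$$

The set function $\Lambda$ is additive, and

$$\mathbb E\Lambda(B)=k\lambda(B)\phi(\rho),\qquad \mathbb V\Lambda(B)\le C\,\mathbb E\Lambda(B),\qquad \mathbb Ee^{\Lambda(B)}\le e^{k\lambda(B)(\rho-1)^2}. \tag{12}$$

**Screening.** Write $K=z+H\Omega$. Round the entries of $(z-z_Q)/h$ and of $(1-1/t)H/h$ to the nearest multiple of $t^{-2}$, and let $W$ be the resulting set.

Every point of $W$ is within $Ch/t^2$ of $z+(1-1/t)H\Omega$. By convexity, $K$ contains the $(ch/t)$-neighborhood of this last set. Hence $W\subset K$, and $W$ is a window of $Q$ with $\lambda(W)=v(1+O(1/t))$.

The screening sample has size $n(1+O(t^{-2/3}))$. Therefore $\Lambda(W)$ has mean $I+O(t^{1/3})$ and variance $\sigma^2(1+O(t^{-2/3}))$. The variance of $\widetilde N(W)$ is at least $ct$. The Berry–Esseen theorem gives

$$\mathbb P\big(\Lambda(W)\ge t+(d+1)t^{1/4}\log t\big)\ge\Phi(b)-Ct^{-1/6}. \tag{13}$$

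For a pixel $P$, we have $n\lambda(P)(\rho-1)^2\le CIt^{-d}\le C$. Apply the last bound in (12), Markov's inequality and a union bound over the $(5t)^d$ pixels. With probability at least $1-C/t$,

$$\Lambda(W\cap P)\le(d+1)\log t\qquad\text{for every pixel }P.$$

When this event and the event in (13) both occur, additivity gives $\Lambda(W\setminus E)\ge t$ for every $E$ in (4). Thus $Q$ is flagged with probability at least $\Phi(b)-Ct^{-1/6}$.

**Confirmation.** Each subcube $B$ of the cell containing $x$ lies in $K$ and has volume $(h/(gm))^d\ge cvt^{-1/6}$. In the confirmation sample, therefore,

$$\mathbb E\Lambda(B)\ge cIt^{-2/3}t^{-1/6}\ge ct^{1/6}.$$

By (12) and Chebyshev's inequality, all $m^d$ scores exceed $C_1\log t$ with probability at least $1-Ct^{-1/6}$.

Combining the screening bound, the confirmation bound and Lemma 4 gives

$$\mathbb P(x\in G_t)\ge\Phi(b)-Ct^{-1/6}.$$

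Integration over $x$ yields (11). ■

### 7.2 Proof of Theorem 3

**The prior.** Put $w_j=\max(v_j/a,\,r^d)$, so that $\sum_jw_j\le2$. Choose dyadic cubes $U_j$ with

$$2^{-d}w_j/4<\lambda(U_j)\le w_j/4 .$$

Their total volume is at most $1/2$. They can be placed disjointly in $S$ by inserting them in order of decreasing size. Each has side greater than $r/8$, so a cube of side $r$ meets at most $9^d$ of them.

Since $D_j^d\le Ca\lambda(U_j)$, each $U_j$ contains $M=\lfloor c/a\rfloor$ disjoint translates $K_{j1},\dots,K_{jM}$ of $H_j\Omega$. Call these translates *slots*.

Put cluster $j$ in a uniformly chosen slot of $U_j$, independently over $j$. Set $f=\rho_j$ on that slot and $f=1$ on the rest of $U_j$. On the remainder of $S$, let $f$ be the constant that makes the total mass one. This constant lies in $[0,1]$ and does not depend on the slots chosen. Every such $f$ belongs to $\mathcal F(\mathcal L)$, so it suffices to bound the prior average of the power.

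**Poissonization.** Let $n'=n+n/\tau+\tau^3$, and observe a Poisson process with intensity $n'f$. By Chebyshev's inequality, it has at least $n$ points with probability at least $1-2/\tau^2$. In that case, $n$ of its points drawn in random order form an IID sample from $f$. Run $\widetilde\Delta$ on them, and report $\emptyset$ otherwise. This changes the expectation in the theorem by at most $2/\tau^2$.

**Change of measure.** Let $\Delta_j=\widetilde\Delta\cap U_j$ if this set has volume at most $\tau v_j$, and let $\Delta_j=\emptyset$ otherwise.

On the event $\Gamma(\widetilde\Delta)\le\gamma$, we have $\lambda(\widetilde\Delta)\le a/(1-\gamma)$. The indices falling under the second case then satisfy $\sum v_j\le a/((1-\gamma)\tau)$. Hence

$$\pi(\widetilde\Delta)\,1\{\Gamma(\widetilde\Delta)\le\gamma\}\le\frac1{(1-\gamma)\tau}+\frac1a\sum_j\lambda(\Delta_j\cap K_j). \tag{14}$$

Let $\mathbb P_{ji}$ be the law of the data when cluster $j$ is in slot $i$ and the other clusters are random. Let $\mathbb P_{j0}$ be the same law, but with intensity $n'$ throughout $U_j$. The likelihood ratio is

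$$L_{ji}=\frac{d\mathbb P_{ji}}{d\mathbb P_{j0}}=\exp\{N(K_{ji})\log\rho_j-n'v_j(\rho_j-1)\}.$$

Put $y=\log M-2\log\tau$ and $p_j=\mathbb P_{ji}(\log L_{ji}>y)$, which does not depend on $i$. Split according to whether $\log L_{ji}\le y$. Because the slots are disjoint,

$$\frac1M\sum_{i=1}^M\mathbb E_{ji}\lambda(\Delta_j\cap K_{ji})\le\frac{e^y}{M}\,\mathbb E_{j0}\lambda(\Delta_j)+v_jp_j\le v_j\Big(\frac1\tau+p_j\Big). \tag{15}$$

It remains to bound $p_j$. Under $\mathbb P_{ji}$, the variable $\log L_{ji}$ has mean $(n'/n)I_j$ and variance $(n'/n)\sigma_j^2$. Also $y\ge\tau-C\log\tau$. There are three cases.

- If $I_j>2\tau$, then (9) gives $p_j\le1\le\Phi(b_j)+e^{-c\tau}$.
- If $I_j<\tau/2$, the mean is at most $\tau/2+C$ and the variance is at most $C\tau$. Chebyshev's inequality gives $p_j\le C/\tau$.
- Otherwise $n\ge c\tau/a$, so $n'/n=1+O(1/\tau)$. The count $N(K_{ji})$ has variance at least $c\tau$, and $\sigma_j\asymp\sqrt\tau$. The Berry–Esseen theorem gives $p_j\le\Phi(b_j)+C\tau^{-1/2}\log\tau$.

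Substituting these bounds into (15) and then (14) completes the proof. ■

### 7.3 Proof of Theorem 4

Put $k=4N$. Construct the cubes $U_1,\dots,U_k$, their $M$ slots and the number $n'$ as above, for the list $\mathcal L_k$. Then $kM\asymp1/v$.

This time, leave each $U_j$ empty with probability $1/2$. Otherwise occupy one of its slots, chosen uniformly. The choices are independent over $j$, and $S_1$ is the union of the occupied slots. Let

$$\rho'=1+\frac{\rho-1}{1-\rho kv},$$

and let $f$ be proportional to $1+(\rho'-1)1_{S_1}$. Then $f\ge\rho$ on $S_1$ and $f\le1$ elsewhere.

Observe a Poisson process with intensity $n'(1+(\rho'-1)1_{S_1})$. Its expected size is at least $n'$, so the previous Poissonization argument applies.

Let $L_{ji}$ be the likelihood ratio above, with $\rho'$ in place of $\rho_j$. Put $T=\log(1/v)$, and call a slot *low* if $L_{ji}\le kM/T^2$. The logarithm of this cutoff is $(1+o(1))T$. For an occupied slot, $\log L_{ji}$ has mean at most $(1-\eta+o(1))T$ and variance $O(T)$. By Chebyshev's inequality, the probability $p$ that an occupied slot is not low tends to zero.

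Under the posterior, the cubes $U_j$ are independent. A low slot has posterior probability of being occupied at most

$$\frac{L_{ji}/M}{1+L_{ji}/M}\le\Big(1+\frac{T^2}{k}\Big)^{-1}.$$

Let $\xi$ be the number of cubes $U_j$ in which $R$ meets some low slot in positive measure. If $\xi\ge k/T$, the posterior probability that $R\subset S_1$ is at most

$$(1+T^2/k)^{-\xi}\le(1+\xi T^2/k)^{-1}\le(1+T)^{-1}.$$

On the event $R\subset S_1$, we always have $\lambda(R)\le kv$. On that event, $\lambda(R)/v$ is also at most $\xi$ plus the number of occupied slots that are not low. Averaging over the prior therefore gives

$$\mathbb E\big[\lambda(R)\,1\{R\subset S_1\}\big]\le kv\Big(\frac1T+\frac1{1+T}+p\Big)=o(Nv).$$

Undoing the Poissonization adds $o(Nv)$.

With prior probability at least $1/2$, between $N$ and $4N$ slots are occupied. Some such configuration therefore has $\mathbb E[\lambda(R)1\{R\subset S_1\}]=o(Nv)$. For that configuration, $\pi(R')\le\lambda(R)/((1-\gamma)Nv)$, and the theorem follows. ■

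## 8 Discussion

PGVW ask how to choose the set of candidate bandwidths, since a large set incurs a multiplicity penalty. For the classes in Section 5, Theorems 2 and 3 show that there is asymptotically no tradeoff. A scan over many sizes and orientations has the worst-case power of the best procedure that is told every cluster's size, orientation and contrast.

The results have limits. Theorem 1 holds at every sample size, but the remainder in Theorem 2 decays slowly, and we have not tuned the constants or the computation. The resolution $r$ must be supplied, as the largest bandwidth must be in PGVW. Optimality is relative to their conservative null hypothesis $f\le1$. If the background is known to be exactly constant, estimating its level may give more power against very faint clusters.

Two cases remain open: clusters of unbounded eccentricity, and large clusters surrounded by unboundedly many small ones. Theorem 1 covers both whenever (5) holds, but we do not know the optimal power in either.
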